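# Leader Trajectories as a Substitute for Probing: Exact Local Minimax Regret in Propensity Formation-Containment Control of Linear Gaussian Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic cost of learning propensity formation-containment control when the agents have unknown linear dynamics driven by Gaussian noise. The cost is quadratic in the tracking error and has no input weight. The leader trajectories are bounded, communicated exactly, and feasible for the agents they influence. Feasibility is usually assumed only so that a controller exists. We show that it is also information: a trajectory that an agent hears about, but never executes, can take the place of probing. Consider an agent with $m$ independent inputs whose leader trajectories span $s$ dimensions. Under a rank condition that holds for almost every cost weight, its local minimax regret over $T$ steps has leading term $2(m-s)\sqrt{\kappa T}$ if $s<m$, and $\beta\log T$ if $s\ge m$, with explicit $\kappa$ and $\beta$. A distributed algorithm that knows the horizon and one stabilizing gain per agent attains both constants, and no centralized policy improves them.

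## I. Introduction

In formation-containment control, leaders hold a formation around a reference trajectory while followers move inside their convex hull [2]. For heterogeneous agents, the standard design combines a distributed observer with regulation equations [3]. It has been extended to leaders with different dynamics [4] and to agents that learn their gains from data [5].

Cao, Wang and Liu [1] introduced propensity formation-containment control (PFCC), in which the leaders choose the convex weights. Each follower receives the trajectory of every leader that can reach it, if necessary through other leaders. The gains solve a Riccati equation with no input weight and are learned from noise-free data under injected probing. The speed of learning is left open. With process noise, learning cannot finish in finite time, and probing disturbs the formation. The basic questions are then how much probing is needed and how much performance must be lost.

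For a single system, the loss is measured by regret. Self-tuning regulators achieve logarithmic regret with exact constants [6], [7], and a sufficiently rich reference identifies the plant that tracks it [8]. In general linear quadratic control, closed-loop data do not identify the optimal gain [9], and regret of order $\sqrt T$ is unavoidable [10], [11]. Exact asymptotics for one algorithm appear in [12], and the design and cost of probing are studied in [13], [14]. Partial knowledge of the model can give polylogarithmic regret [15]. Closest to this paper, Liu [16], [17] classifies the order of minimax regret for structured models, separating $\log T$ from $\sqrt T$ locally by a controller identifiability condition. Vignola, Zeilinger and Lee [18] obtain polylogarithmic regret from such a condition in degenerate problems, and show that a zero input weight alone does not suffice.

This paper shows that the solvability of the regulation equations can supply the missing identifiability, and it finds the leading constant of the regret. The setting is that of Assumptions 1–4 and the rank condition of Definition 2. The contributions are as follows.

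1) When the leader trajectories cover an agent's inputs, optimality of its gain can be certified from closed-loop data, although its input matrix need not be identifiable (Theorem 1).

2) In that case the local minimax regret is $\beta\log T$ to leading order, even if the agent's own target is identically zero. With probability tending to one, our algorithm probes for only $\lceil\sqrt{\log T}\rceil$ steps. Additional leaders can lower $\beta$ further (Proposition 1 and Theorems 2–4).

3) Otherwise, each uncovered input direction costs $2\sqrt{\kappa T}$ to leading order (Theorems 2–4).

The proofs borrow perturbations that leave the closed loop unchanged [9]–[11], early probing [13], an abort rule [15], and reduced-rank regression [19].

Section II formulates the problem. Section III gives the model-based analysis, the estimator, the learning algorithm and the lower bounds. Section IV evaluates the constants on the example of [1], and Section V concludes.

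## II. Preliminaries

### A. Notation

We write $|x|_P^2=x^\top Px$, $\|\cdot\|$ for the Frobenius norm, $B^+$ for the pseudo-inverse, and $\Lambda=\log T$. Matrices may have no columns. Positive constants $C,c$ may change from line to line. They do not depend on $T$ and are uniform over the compact set of models under discussion. An event is *negligible* if its probability is $O(T^{-p})$ for every $p$.

### B. Background Knowledge

**Lemma 1.** Let $\theta=(A,B)$ be stabilizable, $B$ have full column rank, and $Q\succ0$. Then
$$P=Q+\min_K\,(A+BK)^\top P(A+BK)\tag{1}$$
has a unique solution $P\succ0$, which is smooth in $(\theta,Q)$. Put
$$\Psi=B^\top PB,\quad L=\Psi^{-1}B^\top P,\quad K^*=-LA,\quad F=A+BK^*.$$
Then $F$ is Schur, $P=Q+F^\top PF$, and $B^\top PF=0$.

*Proof:* Value iteration from $Q$ is increasing and is bounded by the cost matrix of any stabilizing gain. Its limit solves (1), and the Lyapunov equation shows that $F$ is Schur. Two solutions satisfy $P-P'\preceq F'^\top(P-P')F'$, so $P\preceq P'$ and, by symmetry, $P=P'$. Smoothness follows from the implicit function theorem, because $X\mapsto X-F^\top XF$ is invertible. ∎

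**Lemma 2** (Hanson–Wright [20], with the Gaussian tail bound). If $g$ is a standard Gaussian vector and $f=g^\top Mg+b^\top g$, then
$$\mathbb P(|f-\mathbb Ef|>\tau)\le4\exp\Big(-c\min\Big\{\frac{\tau^2}{\|M\|^2+|b|^2},\frac{\tau}{\sigma_{\max}(M)}\Big\}\Big).$$

**Lemma 3** (van Trees [21]). Let $\chi$ have a smooth, compactly supported prior with finite Fisher information $I_0$. Let the data have a smooth likelihood, a mean-zero score, and finite prior-averaged Fisher information $I_1$. For a smooth vector function $f$ and any estimator $\hat f$,
$$\mathbb E|\hat f-f(\chi)|^2\ge\operatorname{tr}\big(\mathbb E[Df](I_0+I_1)^{-1}\mathbb E[Df]^\top\big).$$

### C. Problem Formulation

A fixed directed graph contains a tracking leader $0$, formation leaders $\mathbb L$, and followers $\mathbb F$. Agent $i\in\mathbb F\cup\mathbb L$ measures its state $x_i\in\mathbb R^n$, which obeys
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k).$$
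Initial states are fixed. The $w_i(k)\sim N(0,W_i)$ are independent, with $W_i\succ0$. The matrices $A_i,B_i,W_i$ are unknown.

Each $q\in\mathbb L\cup\{0\}$ observes a trajectory $h_q(k+1)=S_qh_q(k)$ with unknown $S_q$. Here $h_0$ is the reference and the other $h_q$ are formation offsets. For a follower $i$, let $\mathcal N_i$ be the set of formation leaders with a path to $i$. For a formation leader $i$, let $\mathcal N_i=\{i\}$. Given propensity factors $\vartheta_q>0$, the PFCC target of [1] is
$$r_i=h_0+\frac{\sum_{q\in\mathcal N_i}\vartheta_qh_q}{\sum_{q\in\mathcal N_i}\vartheta_q}.$$

**Assumption 1.** Every agent is reachable from node $0$, every $\mathcal N_i$ is nonempty, and communication is exact.

**Assumption 2.** The trajectories $h_q$ are bounded.

**Assumption 3.** $B_i$ has full column rank $m_i\ge1$, and $h_q(k+1)-A_ih_q(k)\in\operatorname{im}B_i$ for all $k$ and all $q\in\mathcal N_i\cup\{0\}$.

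**Assumption 4.** Agent $i$ knows the horizon $T$ and a gain $K_i^0$ for which $A_i+B_iK_i^0$ is Schur.

**Remark 1.** The feasibility condition in Assumption 3 is the regulation equation $S_q=A_i+B_iU_{iq}$ of [1], restricted to the states that the leader visits. An over-actuated agent that knows the rank of $B_i$ can apply $K_i^0$ and restrict the rest of its input to a generic subspace of that dimension. This loses no state trajectory, and our results apply to the reduced pair.

**Definition 1** (Transition Space). Let $\mathcal V_i\subset\mathbb R^{2n}$ be the span of all pairs $(h_q(k),h_q(k+1))$ with $q\in\mathcal N_i\cup\{0\}$. If $m_i=n$, every transition is feasible and we set $\mathcal V_i=\mathbb R^{2n}$. Let the columns of $\operatorname{col}(G_i,H_i)$ be a basis of $\mathcal V_i$, and put
$$s_i=\operatorname{rank}H_i,\qquad d_i=\max\{m_i-s_i,0\}.$$
The model class $\Theta_i$ consists of the stabilizable pairs $(A,B)$ with $B\in\mathbb R^{n\times m_i}$ of full column rank and $\operatorname{im}(H_i-AG_i)\subset\operatorname{im}B$.

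By Assumption 2, $r_i$ is a trigonometric polynomial $\bar r_i$ plus an exponentially decaying term. Write $\bar r_i(k+1)=R_i\rho_i(k)$, where $R_i$ has full column rank $\ell_i$ and the vectors $\rho_i(k)$ span $\mathbb R^{\ell_i}$. Fix weights $Q_i\succ0$.

**Definition 2** (Regular Model). A model in $\Theta_i$ is *regular* if
$$\operatorname{rank}(B^\top PH_i)=\min\{m_i,s_i\},\qquad\operatorname{rank}(B^\top PR_i)=\min\{m_i,\ell_i\}.$$

Regularity is an open condition in $\Theta_i$. The optimal average cost with a known model is $\operatorname{tr}(P_iW_i)$, so the regret of agent $i$ is
$$\mathcal R_{T,i}=\mathbb E\sum_{k<T}|x_i(k)-r_i(k)|_{Q_i}^2-T\operatorname{tr}(P_iW_i).$$

**Problem 1.** Let $\mathcal R_T^*(\varepsilon)$ be the infimum, over all causal randomized policies, of the supremum of $\sum_i\mathcal R_{T,i}$ over models in $\prod_i\Theta_i$ within distance $\varepsilon$ of a given one. Find its leading term as $T\to\infty$ and then $\varepsilon\to0$. Attain it with a distributed algorithm that is not told the given model.

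## III. Main Results

Until Theorem 4 we consider one agent and omit its index. The arguments apply to any subspace $\mathcal V$ that is known to the agent and contains all pairs $(r(k),r(k+1))$.

### A. Model-Based Analysis

For $\theta\in\Theta$, the input that moves $g$ to $g^+$ is $K^*g+Lg^+$. Hence
$$g^+=Fg+BLg^+\qquad\text{for all }(g,g^+)\in\mathcal V.\tag{2}$$
With $e=x-r$ and $u^*(k)=K^*x(k)+Lr(k+1)$, this gives
$$e(k+1)=Fe(k)+B\big(u(k)-u^*(k)\big)+w(k).\tag{3}$$
Define the *loss* $\mathcal L_t=\sum_{k<t}|u(k)-u^*(k)|_\Psi^2$.

**Lemma 4.** Choose $\lambda\in(0,1)$ with $(1-\lambda)P\preceq Q$. For every policy and every $t<T$,
$$(1-\lambda^{T-t})\,\mathbb E\mathcal L_t-C\le\mathcal R_T\le\mathbb E\mathcal L_T+C.$$

*Proof:* Let $p_k=\mathbb E|e(k)|_P^2$ and $q_k=\mathbb E|e(k)|_Q^2$. By (3) and Lemma 1,
$$q_k+p_{k+1}-p_k=\operatorname{tr}(PW)+\mathbb E|u(k)-u^*(k)|_\Psi^2.$$
Summing gives the upper bound. For the lower bound, assume $\mathcal R_T<\infty$, multiply by $\omega_k=1-\lambda^{T-1-k}$, and sum by parts over $k\le T-2$. The result follows from $(\omega_{k-1}-\omega_k)p_k\le(1-\omega_k)q_k$ and $\sum_k(1-\omega_k)\le C$. ∎

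Taking $t=T-\lceil\sqrt T\rceil$ shows that it suffices to estimate the loss. The sequence $\bar r$ is a finite linear combination of forward shifts of $r$, so its transitions lie in $\mathcal V$. Replacing $r$ by $\bar r$ changes $(\mathbb E\mathcal L_T)^{1/2}$ by $O(1)$. We therefore assume $r=\bar r$, with $\mathcal V$ unchanged. Then $\ell\le s$ and
$$u^*=\mathcal K^*z,\qquad z=\operatorname{col}(x,\rho),\qquad\mathcal K^*=\mathcal K^*(\theta)=[K^*,\,LR].$$

Let $\Sigma=F\Sigma F^\top+W$. Write $\langle\cdot\rangle$ for the average over $k$ and over $e\sim N(0,\Sigma)$, with $x=r(k)+e$ and $r^+=r(k+1)$. Then $\Gamma=\langle zz^\top\rangle\succ0$, and we put $\|\mathcal K\|_*^2=\operatorname{tr}(\Psi\mathcal K\Gamma\mathcal K^\top)$.

Describe a perturbation of the model by $\Delta=\delta A+\delta BK^*$ and $\Delta'=\delta B$. Differentiating the feasibility condition shows that the velocity of any curve in $\Theta$ lies in
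$$\mathcal T=\{(\Delta,\Delta'):\ \operatorname{im}(\Delta G+\Delta'LH)\subset\operatorname{im}B\}.$$
Differentiating (1) and $B^\top P(Ax+Bu^*-r^+)=0$ gives
$$\begin{aligned}\delta P&=F^\top\delta PF+\Delta^\top PF+F^\top P\Delta,\\ \delta u^*&=-\Psi^{-1}\big[B^\top P(\Delta x+\Delta'Lr^+)+(\Delta'^\top P+B^\top\delta P)Fe\big].\end{aligned}\tag{4}$$

**Definition 3** (Regret Constants). On $\mathcal T$, define the quadratic forms
$$\mathcal I=\langle|\Delta x+\Delta'Lr^+|_{W^{-1}}^2\rangle,\qquad\mathcal J=\langle|\delta u^*|_\Psi^2\rangle.$$
Set
$$\kappa=\operatorname{tr}(PF\Sigma F^\top PW),\qquad\beta=\operatorname{tr}(\mathcal I^+\mathcal J)\quad(\text{used when }d=0).$$

The constant $\kappa$ is positive unless $\operatorname{im}A\subset\operatorname{im}B$.

**Proposition 1.**

1) Each $\theta\in\Theta$ is regular for almost every $Q\succ0$.

2) If $\theta$ is regular and $d=0$, then $\ker\mathcal I\subset\ker\mathcal J$. Thus $\beta$ is the sum of $\mathcal J$ over any maximal $\mathcal I$-orthonormal family.

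3) In that case, enlarging $\mathcal V$ by feasible transitions cannot increase $\beta$, and
$$\beta\ge(n+\min\{\ell,m\})\operatorname{tr}\big(\Psi(B^\top W^{-1}B)^{-1}\big)>0.\tag{5}$$
The first inequality is an equality if $\dim\mathcal V=n+m$.

*Proof:* 1) Extend a basis of $\operatorname{im}B\cap\operatorname{im}H$ to bases of both spaces. Take a symmetric form that pairs each common vector with itself, and pairs as many remaining vectors as possible one-to-one across the two spaces. It has rank $\min\{m,s\}$ on $\operatorname{im}B\times\operatorname{im}H$. So the first rank condition fails only on a proper algebraic set of symmetric $P$, and the same holds for the second. By (1), $Q$ is a smooth function of $P\succ0$, and such a map preserves null sets.

2) If $\mathcal I=0$, then $\Delta=0$ and $\Delta'Lr^+\equiv0$. Since $LH$ is onto, the definition of $\mathcal T$ gives $\operatorname{im}\Delta'\subset\operatorname{im}B$. Hence $\Delta'^\top PF=0$, and (4) vanishes.

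3) Enlarging $\mathcal V$ shrinks $\mathcal T$. The space $\mathcal T$ contains all pairs $(BY,BY')$. On these, $\delta u^*=-(Yx+Y'Lr^+)$ and $\mathcal I=\langle|\delta u^*|^2_{B^\top W^{-1}B}\rangle$. The vectors $(x,Lr^+)$ span $n+\min\{\ell,m\}$ dimensions, which gives (5). If $\dim\mathcal V=n+m$, then $\operatorname{col}(G,LH)$ is invertible by (2), so $\mathcal T$ contains no other pairs. ∎

**Remark 2.** Part 2 is a controller identifiability property in the spirit of [16], [18]. Leaders that share one matrix $S$ supply at most $n$ independent transitions, so supplying $n+m$ requires heterogeneous leaders.

The next theorem is a global form of part 2. Tildes mark the quantities of a second model $\tilde\theta$. Call $\tilde\theta$ *$\Lambda$-conditioned* if $\tilde\theta\in\Theta$, $\operatorname{rank}\tilde LH=m$, and $\tilde\theta$, $\tilde P$, $\tilde B^+$ and $(\tilde LH)^+$ all have norm at most $\Lambda$.

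**Theorem 1.** Let $\theta$ range over a compact subset of $\Theta$, let $\Lambda\ge2$, and let $\tilde\theta$ be $\Lambda$-conditioned. Let
$$D=[A-\tilde A,\,0]+(B-\tilde B)\mathcal K^*(\tilde\theta)$$
be the difference between the two closed loops under the gain $\mathcal K^*(\tilde\theta)$. Then
$$\|\mathcal K^*(\tilde\theta)-\mathcal K^*(\theta)\|\le\Lambda^C\|D\|.$$

*Proof:* Write $\approx$ for equality up to $\Lambda^C\|D\|$. Since $\tilde P\succeq Q$, we have $\|\mathcal K^*(\tilde\theta)\|\le\Lambda^C$. We may therefore assume that $\|D\|$ is below any fixed negative power of $\Lambda$.

Put $\Phi=[A,-R]+B\mathcal K^*(\tilde\theta)$, and let $F'\approx\tilde F$ be its first block. By (2) for $\tilde\theta$,
$$\tilde B\tilde LH=H-\tilde FG\approx H-F'G.$$
The columns of the right side lie in $\operatorname{im}B$. Multiplying by $(\tilde LH)^+$ gives $\tilde B\approx BV$ for a square matrix $V$. As $\|\tilde B^+\|\le\Lambda$, this $V$ is invertible and $\|V^{-1}\|\le C\Lambda$.

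Optimality for $\tilde\theta$ reads $\tilde B^\top\tilde P(\Phi-D)=0$, so $B^\top\tilde P\Phi\approx0$. Consequently,
$$\min_K(A+BK)^\top\tilde P(A+BK)=F'^\top\tilde PF'-F'^\top\tilde PB(B^\top\tilde PB)^{-1}B^\top\tilde PF'\approx\tilde P-Q.$$
Thus $\tilde P$ solves (1) for the true model with a weight $Q'\approx Q$. Lemma 1 gives $\tilde P\approx P$. Finally, $\Psi(\mathcal K^*(\tilde\theta)-\mathcal K^*(\theta))=B^\top P\Phi\approx0$. ∎

### B. Data-Based Estimator

A *stage* is a run of $t$ steps with $u=\mathcal Kz+E\zeta$, where $\mathcal K=[K,K']$ and $E$ are fixed and $\zeta$ is independent standard Gaussian white noise. Put
$$\varphi=\operatorname{col}(z,\zeta),\quad\hat S=\tfrac1t\textstyle\sum w\varphi^\top,\quad\hat\Gamma=\tfrac1t\sum\varphi\varphi^\top,\quad b_t=\min\{t^{1/8},\Lambda^{3/4}\},\quad\eta_t=b_t/\sqrt t.$$
Let $\bar\Gamma$ be the steady-state average of $\varphi\varphi^\top$. It is positive definite and block diagonal, with the identity in the $\zeta$ block. The stage is *good* if its final state satisfies $|x|\le b_t$ and
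$$\|\hat S\|+\|\hat\Gamma-\bar\Gamma\|+\big\|\tfrac1t\textstyle\sum ww^\top-W\big\|\le\eta_t.$$

**Lemma 5.** Let $(\theta,\mathcal K,E)$ range over a compact set on which $A+BK$ is Schur. Let $t\le2T$, and let the initial state satisfy $|x|\le t^{1/4}$. Conditionally on the past,
$$\mathbb E\hat\Gamma=\bar\Gamma+O(t^{-1/2}),\qquad\mathbb E\hat S=0,\qquad\operatorname{Cov}(\operatorname{vec}\hat S)=t^{-1}\,\mathbb E\hat\Gamma\otimes W.$$
The stage is good except with probability $Ce^{-cb_t^2}$. If initially $|x|\le\Lambda^{3/4}$, then $|x|\le\Lambda$ throughout, outside a negligible event.

*Proof:* The state is the sum of a trigonometric polynomial, a decaying transient, and a stable filter of white noise. This gives the first formula. The other two hold because $w(k)$ is independent of $\varphi(k)$ and the past. Each entry of the three unnormalized sums has, up to a constant, the form in Lemma 2, with $\sigma_{\max}(M)=O(1)$ and $\|M\|^2+|b|^2=O(t)$. The bounds on $x$ are Gaussian tail bounds. ∎

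When $d>0$, let $U\in\mathbb R^{m\times d}$ satisfy
$$U^\top\Psi U=I,\qquad U^\top B^\top PH=0.\tag{6}$$
Its columns span the input directions that the leaders do not cover. For a regular model, $[LH,U]$ is onto. A solution $\hat U$ of (6) for a nearby estimate $\theta_b$ lies within $C\|\theta_b-\theta\|$ of some solution $U$, because the rank of $B^\top PH$ is locally constant. When $d=0$, $U$ and $\hat U$ are empty.

Suppose rough estimates $\theta_b=(A_b,B_b)$ and $W_b$ are available, and a stage is run with $E=\gamma\hat U$. Write its input as $u=Kx+N\nu$, where
$$(N,\nu)=\begin{cases}\big([K',\hat U],\ \operatorname{col}(\rho,\gamma\zeta)\big),&\ell<m,\\ (I,\ K'\rho),&\ell\ge m.\end{cases}$$
Then $x(k+1)=X\operatorname{col}(x,\nu)+w$ with $X=[A+BK,\,BN]$. For $X=[X_1,X_2]$, put
$$\Xi(X)=[H-X_1G,\ X_2],\qquad\mathcal M=\{X:\operatorname{rank}\Xi(X)\le m\}.$$
Feasibility places the true $X$ in $\mathcal M$.

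The *fit* $\tilde\theta$ is computed in three steps.

1. Form the least-squares estimate $\hat X$ and the empirical second moment $\hat\Gamma_\nu$ of $\operatorname{col}(x,\nu)$.
2. Let $\tilde X$ be a nearest point of $\mathcal M$ to $\hat X$. Use the norm $\|W_b^{-1/2}(\cdot)\hat\Gamma_\nu^{1/2}\|$ if $d=0$, and the Frobenius norm if $d>0$.
3. With $\tilde\Pi$ the orthogonal projector onto $\operatorname{im}\Xi(\tilde X)$, set
$$\tilde B=\tilde X_2N^++\tilde\Pi B_b(I-NN^+),\qquad\tilde A=\tilde X_1-\tilde BK.\tag{7}$$

The *base values* of $(\mathcal K,\theta_b,W_b,\hat U)$ are $(\mathcal K^*,\theta,W,U)$. Let $N^*$ and $X^*$ be the corresponding $N$ and $X$. When $d=0$, the base value of $\hat\Gamma_\nu$ is its steady-state value $\Gamma_\nu^*\succ0$ under $\mathcal K^*$.

**Lemma 6.** Let $\theta$ be regular. Near $X^*$, the set $\mathcal M$ is a manifold with tangent space
$$\mathcal T'=\{[\Delta,\Delta'N^*]:(\Delta,\Delta')\in\mathcal T\},$$
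and (7) maps it smoothly into $\Theta$. Suppose the quantities above are within $\epsilon$ of their base values, and put $\Upsilon=\hat X-X$. For small $\epsilon$ and $\|\Upsilon\|$,
$$\mathcal K^*(\tilde\theta)-\mathcal K^*=\mathcal A\Upsilon+O\big(\epsilon\|\mathcal K-\mathcal K^*\|+(\epsilon+\|\Upsilon\|)\|\Upsilon\|\big).\tag{8}$$
Here $\mathcal A$ is linear. It projects $\Upsilon$ orthogonally onto $\mathcal T'$ in the base norm, lifts the result to $\mathcal T$, and returns the gain variation (4).

*Proof:* Choose the basis so that $G=[0,G_1]$ and $H=[H_0,H_1]$, with $G_1$ injective. Modulo $\operatorname{im}H_0$, the matrix $[H_1-X_1G_1,X_2]$ is a surjective affine function of $X$. Its rank is $\operatorname{rank}\Xi(X)-\operatorname{rank}H_0$. Also, $\Xi(X^*)=B[LH,N^*]$ has rank $m$. So $\mathcal M$ is locally the preimage of a fixed-rank matrix manifold under a submersion. Its tangent vectors are those for which $\delta\Xi$ maps $\ker\Xi(X^*)$ into $\operatorname{im}B$.

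If $LHa+N^*b=0$ and $(\Delta,\Delta')\in\mathcal T$, then $-\Delta Ga+\Delta'N^*b=-(\Delta G+\Delta'LH)a\in\operatorname{im}B$. Hence $\mathcal T'$ consists of tangent vectors. Conversely, $N^*$ is injective by regularity. Near the base values, (7) therefore gives $\operatorname{im}\tilde B=\operatorname{im}\Xi(\tilde X)$ and $[\tilde A+\tilde BK,\tilde BN]=\tilde X$. Thus $\tilde\theta\in\Theta$, and differentiation places every tangent vector in $\mathcal T'$.

Nearest-point projection onto a manifold is locally smooth, jointly with the inner product. So the fit is smooth, and the derivative of $\mathcal K^*(\tilde\theta)$ in $\Upsilon$ at the base values is $\mathcal A$.

It remains to evaluate the fit at $\Upsilon=0$. There $\tilde\Pi=BB^+$, so $\tilde B=BV$ with
$$V=I+B^+(B_b-B)(I-NN^+)=I+O(\epsilon),\qquad VK'=K'.$$
The closed loop of $\tilde\theta$ under $\mathcal K+Y$ equals that of $\theta$ under $\mathcal K+VY$. The two models therefore have the same $P$, and
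$$\mathcal K^*(\tilde\theta)-\mathcal K^*=(I-V^{-1})(\mathcal K-\mathcal K^*).$$
Taylor's theorem in $\Upsilon$ gives (8). ∎

**Remark 3.** In (8), the error of the rough model only multiplies other errors. It creates no bias at the optimal gain, which is why a very short warm-up suffices when $d=0$.

### C. Online Data-Driven Learning

**Algorithm 1** (run by each agent).

1. *Relay.* Leader $q$ sends its index, its propensity factor if it has one, and $h_q(0),\dots,h_q(n)$. Every agent forwards what it receives. This runs during step 2.

2. *Warm-up.* Apply $u=K^0x+\zeta$ for $t_0=\lceil\sqrt\Lambda\rceil$ steps. If $d>0$, continue up to $t_0=\lceil T^{2/5}\rceil$. Regress $x(k+1)$ on $(x,u)$ to obtain $\theta_b$ and the residual covariance $W_b$. Set $\mathcal K_1=\mathcal K^*(\theta_b)$.

3. *If $d>0$.* Put $t_1=\lceil T^{4/5}\rceil$, $\hat\kappa=\kappa(\theta_b,W_b)+1/\Lambda$, and $\gamma^2=\sqrt{\hat\kappa T}/t_1$. Apply $u=\mathcal K_1z+\gamma\hat U\zeta$ for $t_1$ steps and compute the fit. Then apply $u=\mathcal K^*(\tilde\theta)z$ until time $T$.

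4. *If $d=0$.* Put $a=t_0^{-1/4}$. For $j=1,2,\dots$, apply $u=\mathcal K_jz$ for $t_j=\lceil(1+a)t_{j-1}\rceil$ steps, compute the fit, and set
$$\mathcal K_{j+1}=(1-a)\mathcal K_j+a\,\mathcal K^*(\tilde\theta).$$

5. *Supervision.* Outside warm-ups, abort if a quantity is undefined, or if $|x|$, the norm of the gain, or $\|\gamma\hat U\|$ exceeds $\Lambda$. In step 4, also abort unless the fit is $\Lambda$-conditioned, $\|\hat\Gamma_\nu^{-1}\|\le\Lambda$, and
$$\|[\tilde A+\tilde BK,\tilde BN]-\hat X\|+\|\mathcal K^*(\tilde\theta)-\mathcal K_j\|\le\Lambda/\sqrt{t_j}.\tag{9}$$
After a first abort with $d=0$, restart step 2 with $t_0=\lceil\Lambda^{10}\rceil$. After any other abort, apply $u=K^0x$ until time $T$.

By the Cayley–Hamilton theorem, $[h_q(1),\dots,h_q(n)][h_q(0),\dots,h_q(n-1)]^+$ generates the whole trajectory $h_q$. For large $T$, each agent therefore knows its target and $\mathcal V$ before time $\lceil\sqrt\Lambda\rceil$.

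**Theorem 2.** Under Assumptions 1–4, uniformly over any compact set of regular models stabilized by $K^0$, Algorithm 1 satisfies
$$\mathcal R_T\le(\beta+o(1))\log T\quad\text{if }d=0,\qquad\mathcal R_T\le(2d\sqrt\kappa+o(1))\sqrt T\quad\text{if }d>0.$$
If $d=0$, then with probability tending to one it does not probe after step $\lceil\sqrt{\log T}\rceil$.

*Proof:* Supervision and the stability of $K^0$ bound $\mathbb E\mathcal L_T^2$ by a polynomial in $T$. Negligible events therefore contribute $o(1)$ to $\mathbb E\mathcal L_T$. In conditional estimates, we run each stage to completion, ignoring aborts and the horizon. Put $\delta_j=\mathcal K_j-\mathcal K^*$. A good warm-up estimates $\theta$ and $W$ with error $O(\eta_{t_0})$.

*Step 1: good stages when $d=0$.* As long as the stages are good, (8) gives
$$\|\delta_{j+1}\|\le(1-a+Ca\epsilon)\|\delta_j\|+Ca\eta_{t_j},\qquad\epsilon=O(t_0^{-3/8}).$$
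Since $\eta_{t_{j+1}}\ge(1-2a/3)\eta_{t_j}$, induction gives $\|\delta_j\|\le C\eta_{t_j}$. This maintains the hypotheses of Lemmas 5 and 6. It also shows that, for large $T$, all tests pass outside a negligible event.

Consider the first attempt, and let $\mathcal G_j$ be the event that all stages before stage $j$ are good. If stage $j$ is also good, then
$$\delta_{j+1}=(1-a)\delta_j+a\xi_j+O\big(a\epsilon(\|\delta_j\|+\|\hat S\|)\big),$$
where $\xi_j=\mathcal A\big(t_j^{-1}\sum w\operatorname{col}(x,\nu)^\top(\Gamma_\nu^*)^{-1}\big)$.

The squared base norm of $[\Delta,\Delta'N^*]$ is $\mathcal I(\Delta,\Delta')$, and the squared $\|\cdot\|_*$ norm of its image under $\mathcal A$ is $\mathcal J(\Delta,\Delta')$. By Lemma 5, the argument of $\mathcal A$ has covariance $(I+o(1))/t_j$ in the base norm. Hence, conditionally on the past and on $\mathcal G_j$,
$$\mathbb E\xi_j=0,\qquad\mathbb E\|\xi_j\|_*^2=(\beta+o(1))/t_j,\qquad\mathbb E\|\hat S\|^2\le C/t_j.$$

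Let $\sigma_j=t_j\mathbb E[\|\delta_j\|_*^2\mathbf 1_{\mathcal G_j}]$. Minkowski's inequality gives
$$\sqrt{\sigma_{j+1}t_j/t_{j+1}}\le\sqrt{(1-a)^2\sigma_j+a^2(\beta+o(1))}+Ca\epsilon(\sqrt{\sigma_j}+1).$$
Square this inequality. Using $\epsilon=o(\sqrt a)$, $2\sqrt{\sigma_j}\le\sigma_j/\sqrt a+\sqrt a$ and $t_{j+1}/t_j=1+a+o(a)$, we obtain
$$\sigma_{j+1}\le(1-a+o(a))\sigma_j+a^2(\beta+o(1)).$$
There are at most $(1+o(1))\Lambda/a$ stages, and $\sigma_1/a=O(\sqrt{t_0})$. Summing yields $\sum_j\sigma_j\le(\beta+o(1))\Lambda$.

The expected loss of stage $j$ on $\mathcal G_j$ is at most $(1+o(1))\sigma_j$, and the warm-up costs $O(\sqrt\Lambda)$. The event that every stage is good thus contributes at most $(\beta+o(1))\Lambda$.

*Step 2: failures when $d=0$.* The first attempt contains a stage that is not good with probability at most $\Lambda^Ce^{-c\Lambda^{1/8}}$. This is smaller than every negative power of $\Lambda$. It suffices to prove that $\mathcal L_T\le\Lambda^C$ outside a negligible event, whether or not the stages are good.

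We may assume that all noise and probing samples have norm at most $\Lambda$. Before an abort, the regressors in step 4 are bounded by $C\Lambda$. The exponential bound for martingales with conditionally Gaussian increments then gives
$$\Big\|t_j^{-1}\sum w\operatorname{col}(x,\nu)^\top\Big\|\le\Lambda^2/\sqrt{t_j}$$
in every completed stage, outside a negligible event.

If stage $j$ passes its tests, it follows that $\|\hat X-X\|\le\Lambda^3/\sqrt{t_j}$. By (9), the matrix $D$ of Theorem 1 has norm at most $\Lambda^C/\sqrt{t_j}$. Theorem 1 and (9) then give $\|\delta_{j+1}\|\le\Lambda^C/\sqrt{t_j}$, however poor $\theta_b$ is. So stage $j+1$ loses at most $\Lambda^C$. The same bound holds for the warm-up and the first stage, whose lengths are at most $\Lambda^C$. Each attempt has at most $\Lambda^C$ stages.

A second attempt starts with $|x|\le C\Lambda^2\le t_0^{1/4}$, and all its stages have $b_t^2=\Lambda^{3/2}$. By Lemma 5 and the first paragraph of Step 1, it is aborted only on a negligible event. This proves the claims for $d=0$.

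*Step 3: the case $d>0$.* Both the warm-up and the probing stage are good outside a negligible event, and $\epsilon=O(\Lambda T^{-1/5})$. In particular, $\kappa+1/(2\Lambda)\le\hat\kappa\le\kappa+2/\Lambda$. These two stages lose
$$O(t_0+t_1\epsilon^2)+(1+o(1))\,d\gamma^2t_1=d\sqrt{\kappa T}+o(\sqrt T).$$

Let $\hat S_\zeta=t_1^{-1}\sum w\zeta^\top$. Since $\bar\Gamma$ is block diagonal,
$$\Upsilon=[0,\ \gamma^{-1}\hat S_\zeta]+O(\Lambda T^{-2/5}),\qquad\|\Upsilon\|=O(\Lambda^2T^{-1/4}),$$
where the displayed block occupies the last $d$ columns.

Any matrix $[0,Y]$ of this form is tangent to $\mathcal M$, because vectors in $\ker\Xi(X^*)$ vanish in their last $d$ coordinates. Its lift satisfies $\Delta=0$, $\Delta'LR=0$, $\Delta'U=Y$ and $\operatorname{im}(\Delta'LH)\subset\operatorname{im}B$. By (6), the columns of $\Delta'-YU^\top\Psi$ lie in $\operatorname{im}B$. Hence (4) gives $\delta u^*=-UY^\top PFe$. By (8), in the final stage,
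$$u-u^*=-\gamma^{-1}U\hat S_\zeta^\top PFe+O(\Lambda^2T^{-2/5}|z|).$$

The remainder has expected energy $o(\sqrt T)$. Conditionally on a good past, $\sum\mathbb E\,ee^\top\preceq(1+o(1))T\Sigma$ in this stage. Also, $\mathbb E\operatorname{tr}(\hat S_\zeta^\top PF\Sigma F^\top P\hat S_\zeta)=d\kappa/t_1$. The final stage therefore loses at most
$$(1+o(1))\frac{d\kappa T}{\gamma^2t_1}+o(\sqrt T)\le d\sqrt{\kappa T}+o(\sqrt T).$$
Lemma 4 completes the proof. ∎

### D. Matching Lower Bounds

**Theorem 3.** Under Assumptions 2 and 3, let $\theta$ be regular, and fix $\eta>0$ and a neighborhood of $\theta$ in $\Theta$. For all large $T$, there is a prior on that neighborhood under which every policy has average regret at least
$$(\beta-\eta)\log T\quad\text{if }d=0,\qquad(2d\sqrt\kappa-\eta)\sqrt T\quad\text{if }d>0.$$
The policy may know $\theta$, $W$, the prior, and all leader trajectories.

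*Proof:* By Lemma 4, it suffices to bound the average loss.

**Case $d=0$.** Take a chart $X(\chi)$ of $\mathcal M$ at $X^*$ whose derivative at $0$ is an isometry for the base norm. Apply (7) at the base values to obtain models $\theta(\chi)\in\Theta$. The function $f(\chi)=\mathcal K^*(\theta(\chi))$ satisfies $\sum_j\|\partial_jf(0)\|_*^2=\beta$.

Choose a prior as in Lemma 3, with support small enough in terms of $\eta$. In particular, let $f$ take its values in a $\|\cdot\|_*$-ball of diameter $\eta$. We may assume $\mathbb E\mathcal L_T\le\Lambda^2$.

Let $(x^\circ,u^\circ)$ be the optimal trajectory for $\theta(\chi)$ with the same noise. By (3), its difference from $(x,u)$ has energy at most $C\mathcal L_T$. The averaged Fisher information of the first $t$ transitions in direction $b$ is
$$\mathbb E\sum_{k<t}\big|(D\theta(\chi)b)\operatorname{col}(x,u)\big|_{W^{-1}}^2.$$
For $t\ge\Lambda^3$ and large $T$, comparison with $(x^\circ,u^\circ)$ bounds it by $(1+\eta)t|b|^2$.

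Starting at time $\lceil\Lambda^3\rceil$, form consecutive blocks $[t,t+t')$ with $t'=\lceil\eta t\rceil$, discarding an incomplete last block. Let $\mathcal L'$ be the loss in one block. Regress $u$ on $z$ over $[t+\sqrt t,t+t')$, and project the result onto the ball to obtain $\hat f$.

Outside an event of probability $O(t^{-2})$, two facts hold. First, the Gram matrix of $\operatorname{col}(x^\circ,\rho)$ on this interval is at least $(1-\eta)t'\Gamma$, by Lemma 5. Second, $\mathcal L_T\le t^3$, by Markov's inequality. Input errors made before time $t$ have then decayed, so $\sum|x-x^\circ|^2\le C\mathcal L'+1$ on the interval.

If $\mathcal L'\le\eta^2t'$, the Gram matrix of $z$ is therefore at least $(1-C\eta)t'\Gamma$. Least-squares orthogonality gives
$$\mathcal L'\ge(1-C\eta)\,t'\|\hat f-f(\chi)\|_*^2.$$
If $\mathcal L'>\eta^2t'$, the same inequality holds because the ball has diameter $\eta$. Lemma 3 now yields
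$$\mathbb E\mathcal L'\ge(1-C\eta)\beta\,t'/t-O(1/t).$$
Over the blocks, $\sum t'/t\ge\Lambda-O(\log\Lambda)$. Rescaling $\eta$ proves this case.

**Case $d>0$.** Assume $\kappa>0$, since otherwise there is nothing to prove.

*Step 1: a linear family of feasible models.* Let $\Pi$ be the orthogonal projector with kernel $\{g:(g,0)\in\mathcal V\}$. By regularity, $L$ is injective on $\operatorname{im}H$. Hence there is a matrix $J$ with $JLg^+=\Pi g$ for all $(g,g^+)\in\mathcal V$. Put
$$\xi=\Pi x-J(u-K^*x),\qquad y=U^\top\Psi(u-K^*x).$$
For $Z=[Z_1,Z_2]\in\mathbb R^{n\times(n+d)}$, let $\theta_Z$ be the model
$$x(k+1)=Ax+Bu+W^{1/2}(Z_1\xi+Z_2y)+w.$$

Both $\xi$ and $y$ vanish at $(x,u)=(g,K^*g+Lg^+)$. So each transition in $\mathcal V$ is produced by the same input in every $\theta_Z$, and $\theta_Z\in\Theta$ for small $Z$. With $v=u-K^*x-Lr^+$, we have
$$\xi=\Pi e-Jv,\qquad y=U^\top\Psi v,\qquad u-u_Z^*=v-(K_Z^*-K^*)e.$$

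Let $\mathcal D(Z)$ be the linear part of $U^\top\Psi(K_Z^*-K^*)$. Then
$$\mathcal D([0,Z_2])=-Z_2^\top W^{1/2}PF,\qquad\mathcal D(Z)\Pi=\mathcal D(Z).\tag{10}$$
The first identity follows from (4). For the second, if $(g,0)\in\mathcal V$, then $K_Z^*g$ is the input that moves $g$ to $0$, which does not depend on $Z$.

*Step 2: the prior.* Give $Z$ independent $N(0,T^{-2/5})$ entries, and let $\Omega=\{\|Z\|\le T^{-1/6}\}$. The required prior is this law conditioned on $\Omega$. We compute under the unconditioned law, for which $\mathbb P(\Omega)\to1$.

We may assume $\mathbb E[\mathcal L_T\mathbf 1_\Omega]\le C\sqrt T$. On $\Omega$, the expected energies of $e$ and $v$ are then $O(T)$ and $O(T^{2/3})$. The input $e(k+1)-Fe(k)-w(k)$ also has expected energy $O(T^{2/3})$.

Let $\mathcal F$ denote all observations up to time $T$, including the policy's random seed, and put $\bar D=\mathbb E[\mathcal D(Z)\mid\mathcal F]$. With probability tending to one,
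$$\sum|v|^2\le T^{7/10},\qquad\sum ee^\top\succeq(1-o(1))T\Sigma,\qquad\|\bar D\|\le T^{-1/6}.\tag{11}$$
Define $Y=\sum_{k<T}|y-\mathcal D(Z)e|^2$. By (6), Taylor's theorem and Minkowski's inequality,
$$\mathbb E[Y\mathbf 1_\Omega]^{1/2}\le(1+o(1))\,\mathbb E[\mathcal L_T\mathbf 1_\Omega]^{1/2}+O(T^{1/6}).\tag{12}$$

*Step 3: the posterior.* The log-likelihood is quadratic in $Z$, so the posterior is Gaussian for every policy. We have
$$\mathbb E[Y\mid\mathcal F]=Y_0+Y_1,\quad Y_0=\sum|y-\bar De|^2,\quad Y_1=\mathbb E\Big[\sum|(\mathcal D(Z)-\bar D)e|^2\,\Big|\,\mathcal F\Big].$$

Conditioning further on $Z_1+Z_2\bar D$ can only lower the variance term $Y_1$. After this conditioning, the rows of $Z_2$ are independent, with precision matrix
$$M=T^{2/5}(I+\bar D\bar D^\top)+\sum(y-\bar D\xi)(y-\bar D\xi)^\top.$$
By (10), a fluctuation $Z_2^\circ$ of $Z_2$ changes $\mathcal D(Z)$ by $-Z_2^{\circ\top}W^{1/2}PF+O(\|\bar D\|\|Z_2^\circ\|)$. On (11), it follows that
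$$Y_1\ge(1-o(1))\,\kappa T\operatorname{tr}M^{-1}\ge(1-o(1))\,\kappa Td^2/\operatorname{tr}M.$$

Also $y-\bar D\xi=y-\bar De+\bar DJv$, so $\sqrt{\operatorname{tr}M}\le\sqrt{Y_0}+O(T^{1/5})$. Hence, on (11),
$$\mathbb E[Y\mid\mathcal F]\ge(1-o(1))\Big(\operatorname{tr}M+\frac{\kappa Td^2}{\operatorname{tr}M}\Big)-o(\sqrt T)\ge(2d\sqrt\kappa-o(1))\sqrt T.$$

*Step 4: truncation.* Given $\mathcal F$, the variable $Y$ is the squared norm of a Gaussian vector, so $\mathbb E[Y^2\mid\mathcal F]\le3\,\mathbb E[Y\mid\mathcal F]^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y\mathbf 1_\Omega\mid\mathcal F]\ge\Big(1-\sqrt{3\,\mathbb P(\Omega^c\mid\mathcal F)}\Big)\mathbb E[Y\mid\mathcal F].$$
Since $\mathbb P(\Omega^c\mid\mathcal F)\to0$ in probability, we obtain $\mathbb E[Y\mathbf 1_\Omega]\ge(2d\sqrt\kappa-o(1))\sqrt T$. Now apply (12). ∎

The two bounds solve Problem 1 at regular models.

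**Theorem 4.** Let Assumptions 1–4 hold, and let every agent's model be regular. Then
$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{\mathcal R_T^*(\varepsilon)}{\sqrt T}=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\mathcal R_T^*(\varepsilon)}{\sqrt T}=2\sum_i\max\{m_i-s_i,0\}\sqrt{\kappa_i}.$$
If $s_i\ge m_i$ for every $i$, the same two limits with $\log T$ in place of $\sqrt T$ equal $\sum_i\beta_i$. The infimum defining $\mathcal R_T^*$ includes centralized policies, and the distributed Algorithm 1 attains both values.

*Proof:* Small closed neighborhoods in $\Theta_i$ are compact, regular, and stabilized by $K_i^0$. The constant $\kappa_i$ is continuous. So is $\beta_i$, since it is the squared Hilbert–Schmidt norm of the derivative $\mathcal A$ of the smooth fit. Theorem 2 gives the upper bounds.

For the lower bounds, take the product of the priors from Theorem 3. From the viewpoint of agent $i$, the other agents' models and noises are an independent random seed, from which their states can be simulated. Theorem 3 therefore applies to each term of the total regret. ∎

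## IV. Numerical Example

Consider follower F4 in the example of [1], with equal propensity factors and added noise of covariance $W=I$:
$$A=\begin{bmatrix}0&1\\-1&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\-2\end{bmatrix},\qquad S_q=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q=I.$$
The reference is $h_0=0$, and the six offsets start at $\pm(2,0)$, $\pm(0,2)$ and $\pm(2,2)$. The target is identically zero, so it provides no excitation and $\ell=0$.

Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors, and rescale the input so that $B=\mathbf e_2$. Then
$$F=\mathbf e_1\mathbf e_2^\top,\quad P=\operatorname{diag}(1,2),\quad\Sigma=\operatorname{diag}(2,1),\quad\Psi=2,\quad\kappa=1.$$
The perturbations counted in (5) contribute $4$ to $\beta$. Two further directions are $\mathcal I$-orthogonal to these and to each other:

- $(\Delta,\Delta')=(\mathbf e_1\mathbf e_1^\top,-\mathbf e_1)$ has $\mathcal I=2$ and $\mathcal J=0$.
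- $(\Delta,\Delta')=(\mathbf e_1\mathbf e_2^\top,-\mathbf e_1)$ has $\mathcal I=1$ and $\mathcal J=1/2$.

The two stationary offsets $\pm(2,2)$ allow both directions. The moving offsets exclude the second. The model is regular in each case, and Theorems 2 and 3 give the following values.

| Trajectories known to be feasible | $s$ | Leading term of local minimax regret |
|---|---|---|
| The target only | 0 | $2\sqrt T$ |
| The two stationary offsets | 1 | $\tfrac92\log T$ |
| All six offsets | 2 | $4\log T$ |

The plant and the target are the same in all three rows. The difference comes entirely from trajectories that the follower never executes.

## V. Conclusions

For regular linear Gaussian agents with no input weight, we have found the leading term of the local minimax regret of PFCC. Each input direction that the leader trajectories leave uncovered costs $2\sqrt{\kappa T}$. When none is left, the regret is $\beta\log T$, and further leaders can reduce $\beta$. This gives a quantitative reason to relay individual leader trajectories, as proposed in [1], and not only their convex combination.

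The results are asymptotic. They use exact leader data, a known horizon, and an initial stabilizing gain. The key identity $B^\top PF=0$ depends on the absence of an input weight. We have not determined the constants at nonregular models or under noisy communication.
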